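# Rubato: How Much Unequal Workers Can Reduce the Variance of Partitioned SGD on Sparse Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned SGD schemes such as Fugue update non-overlapping parts of a model in parallel, and let fast workers keep going until the next synchronization. Fugue's analysis leaves a variance of the order of the step size $\eta$. We determine how far scheduling can reduce it, in the worst case over sparse models with smooth, strongly convex losses. The answer depends on one statistic of the cluster: the mean absolute deviation $\varepsilon$ of the workers' relative speeds.

We construct a ridge regression problem, with three parameters per datapoint, on which every scheduler has time-averaged squared error $\Omega(\min\{\eta,\eta^2/\varepsilon^2\})$. This holds for small $\eta$ and $\varepsilon$, once the number of workers and the length of the run exceed a fixed polynomial in $\min\{1/\eta,1/\varepsilon^2\}$. We give a matching upper bound when speeds are known in advance and lie within a factor two of their mean. If speeds are instead dealt at random after scheduling, and nobody waits, order $\eta$ cannot be improved on large clusters. The lower bounds apply to SGD without stored gradients. They use probabilistically checkable proofs, but no complexity assumption.

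## 1 Introduction

When a model is too large for one machine, its parameters must be partitioned along with the data. A common approach is to proceed in *sub-epochs*, in each of which the workers process data blocks that share no parameter [10]. The Fugue algorithm of Kumar, Beutel, Ho and Xing [13] adds a rule for uneven clusters: a worker that finishes early revisits its block instead of waiting.

Kumar *et al.* support this rule with a variance recursion. Its leading terms are a contraction of order $\eta$ and a noise of order $\eta^2$, so the variance settles at order $\eta$. They also suggest that their approach extends to models with general dependency structure, given a suitable partitioning.

There appears to be much room for improvement. If each parameter occurs in only a few datapoints, a single machine that cycles through the data has squared error of order $\eta^2$, because the gradients at the optimum cancel within each pass. One might expect a good parallel schedule to do as well, and to do best when all machines are equally fast.

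In this paper, we show that both expectations fail once a datapoint touches three parameters. Keeping all workers busy can force the sub-epochs into a rigid family whose gradients do not cancel. Differences in speed then provide the only means of correction. For sparse, strongly convex three-way models on a sufficiently large cluster where nobody waits, the optimal worst-case error is as follows.

| Workers | Optimal error |
|---|---|
| Equal speeds | $\Theta(\eta)$ |
| Unequal speeds, dealt at random after scheduling | $\Theta(\eta)$ |
| Unequal speeds with dispersion $\varepsilon$, known in advance | $\Theta(\min\{\eta,\ \eta^2/\varepsilon^2\})$ |

Here speeds lie within a factor two of their mean. The second row says that Fugue's order of variance is optimal for a scheduler that is agnostic to slow workers. The third says how much can be gained by giving up agnosticism. The gain is attained by a scheduler we call *Rubato*, which hands the slow workers the blocks that have received too much attention.

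## 2 Related Work

The closest lower bounds concern the order of examples in serial SGD. Safran and Shamir [20] treat random shuffling. Rajput *et al.* [19] and Cha *et al.* [4] treat arbitrary permutations, and obtain bounds of order $T^{-2}$ after $T$ steps, up to factors depending on the number of examples and the conditioning. GraB [14] approaches such rates by balancing gradients. CD-GraB [5] extends it to data-parallel workers, whose choices do not exclude one another. Our obstruction comes from such exclusions. It gives order $T^{-1}$ against all schedules, even though each parameter occurs in only eight datapoints.

Conflict-free partitioning was developed for matrices by Gemulla *et al.* [10] and for tensors by Beutel *et al.* [3]. Unequal speeds are usually studied as a cost. They bias the objective when local work is left uncorrected [23], and they enter the optimal time complexity of stochastic optimization [22]. We are not aware of an earlier result in which dispersion of work is necessary for fast convergence.

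Our construction builds on reductions to three-dimensional matching [9, 16, 18]. It also uses assignment testers [2, 7, 8], masking as in private circuits [12], and four-wise independence from BCH codes [1]. Shah *et al.* [21] showed that low-delay network scheduling is computationally hard, whereas our bounds hold for schedulers of unlimited power. For the upper bound we borrow the exponential potential of Peres *et al.* [17] and the shifted comparison points of Mishchenko *et al.* [15].

## 3 Rubato: Speed-Aware Learning for Sparse Models

We minimize
$$\mathcal L(\psi)=\sum_{e\in E}f_e(\psi_e)$$
without constraints, using $w$ workers. The model consists of $kw$ parameter vectors $\psi_v$. Each data block $e$ touches $k$ of them, collectively written $\psi_e$, and each $\psi_v$ is touched by $\Delta$ blocks. A block may be a single datapoint, and different blocks may touch the same parameters.

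The blocks thus form a $k$-uniform, $\Delta$-regular hypergraph with $|E|=\Delta w$. We call the model *sparse* when $k$ and $\Delta$ are constants. Row/column models give bipartite graphs, and three-way models give three-partite hypergraphs.

### 3.1 Partitioning and Scheduling

**Sub-epochs.** In sub-epoch $t$, the scheduler picks a *matching* $M_t$, meaning a set of blocks with disjoint parameters, and gives each block to a different worker. The matching is *perfect* if it has $w$ blocks.

Worker $j$ performs an amount of *work* $s_{j,t}\in[0,2]$. This means that it takes any finite number of gradient steps on its $f_e$, with nonnegative step sizes summing to $\eta_ts_{j,t}$. A worker without a block has $s_{j,t}=0$. The sequence $\eta_t$ is fixed in advance.

In Fugue's terms, $s_{j,t}$ is the worker's number of updates relative to the average, and $\eta_t$ is the total step of an average worker. Waiting, or damping one's steps, reduces $s_{j,t}$. We write $x_{e,t}$ for the work done on block $e$, which is zero if $e\notin M_t$.

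**Speed-aware scheduling.** The *lead* of a block is the work it has received beyond its share:
$$q_e(t)=\sum_{u<t}x_{e,u}-t/\Delta .$$
Rubato keeps the leads small. It uses one counter per block and a sampler $\mathcal D$ of perfect matchings, and never inspects a gradient.

```
Input: sampler D, lower bound ε on the dispersion of speeds
θ ← ε/1008;  q_e ← 0 for every block e
for t = 0, 1, 2, ... do
    Read the speeds s_1, ..., s_w for this sub-epoch
    Draw two perfect matchings independently from D
    In each, sort blocks by lead and give smaller leads to faster workers
    Keep the matching with smaller Σ_e x_e sinh(θ q_e)
    Run SGD on its blocks in parallel until synchronization
    q_e ← q_e + x_e − 1/Δ for every block e
end
```
Algorithm 1: Rubato.

## 4 Theoretical Analysis

We first bound the error of three schedulers from above, and then show that no scheduler does better in the worst case. Proofs are in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

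**Definition 1: Error and dispersion.** Let $\psi^*$ minimize $\mathcal L$, and let $\psi^{(t)}$ be the state before sub-epoch $t$. Set
$$\mathrm{Err}_t=\frac1w\,\mathbb E\|\psi^{(t)}-\psi^*\|^2,\qquad \varepsilon_t=\frac1w\sum_{j=1}^w|s_{j,t}-1| .$$

**Assumption 1: Models.**

- **Losses.** Each $f_e$ is $\mu$-strongly convex and $L$-smooth in $\psi_e$, and $g_e=\nabla f_e(\psi^*_e)$ has norm at most $G$.
- **Unbiased full sub-epochs.** There is a distribution $\mathcal D$ on perfect matchings that includes each block with probability $1/\Delta$.

The second condition holds whenever some epoch keeps all workers busy and visits all blocks equally often.

**Assumption 2: Speeds and step sizes.** This is needed only for the upper bounds.

- **Speeds.** The $s_{j,t}$ lie in $[1/2,2]$ and average to 1 over $j$. They may depend on the past, but are fixed before the random draws of sub-epoch $t$.
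- **Step sizes.** We have $\eta_0\le 1/(4L)$ and $0\le 1/\eta_{t+1}-1/\eta_t\le\mu/8$.

### 4.1 Convergence of Rubato

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathrm{Err}_t\le 2e^{-\frac\mu2\sum_{u<t}\eta_u}\,\mathrm{Err}_0+C\,(L/\mu)^2G^2\,\eta_t^2\,\Lambda_t$$
*in each of the following cases.*

*(a) The matchings are independent draws from $\mathcal D$, and workers are assigned uniformly at random. Here $\Lambda_t=1/(\mu\eta_t)$.*

*(b) Every sub-epoch has $\varepsilon_t\ge\varepsilon>0$, and Algorithm 1 is used. Here $\Lambda_t=\Delta^2/\varepsilon^2$.*

*(c) The blocks split into $\Delta$ perfect matchings, which are visited cyclically with smaller leads given to faster workers. Here $\Lambda_t=\Delta^2$.*

Part (a) recovers Fugue's order $\eta$. Part (b) improves on it when $\varepsilon\gg\sqrt\eta$. By König's edge-colouring theorem, part (c) applies to every row/column model, so two-way structure presents no obstacle to order $\eta^2$.

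### 4.2 Variance under arbitrary schedules

Our hard instances are three-way ridge regressions with scalar parameters. A block $e=\{u,v,z\}$ is one datapoint, with loss
$$f_e=\tfrac12(\psi_u+\psi_v+\psi_z-Y_e)^2+\tfrac12(\psi_u^2+\psi_v^2+\psi_z^2).\tag{1}$$

**Theorem 2.** *There are absolute constants $c,\gamma,H_0>0$ with the following property. For every $w$ there is a three-partite instance of (1), with $\Delta=8$, that satisfies Assumption 1 with $\mu=1$, $L=4$, $G=13$, and on which the following holds.*

*Take any schedule such that $\eta\le\eta_t\le2\eta$ for $T\le t<2T$ and $\frac1T\sum_{t=T}^{2T-1}\mathbb E\,\varepsilon_t\le\varepsilon$. If*
$$H=\min\{\varepsilon^{-2},\ \eta^{-1},\ T,\ w^\gamma\}$$
*is at least $H_0$, then*
$$\frac1T\sum_{t=T}^{2T-1}\mathrm{Err}_t\ \ge\ c\,\eta^2H .$$

The scheduler may be adaptive and randomized, and may know $\psi^*$. It may leave workers idle, and may even choose the amounts of work within its average budget $\varepsilon$. The state at time $T$ is arbitrary.

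The proof has two ingredients. The first is a family of sign vectors that sum to zero, but in which short sums cancel no better than random ones. Let $\mathbb F$ be the field of size $m=2^\nu$ with $\nu$ odd, and let $\mathrm{Tr}$ be its trace to $\mathbb F_2$. Put
$$I=\{(\alpha,\beta)\in\mathbb F^2:\mathrm{Tr}\,\alpha=0,\ \beta\ne0\},\qquad n=|I|,$$
and define a *codeword* for each $a\in\mathbb F$ by
$$h_a(\alpha,\beta)=(-1)^{\mathrm{Tr}(\alpha\beta a+\beta^3a^3)} .$$

**Lemma 1.** *We have $\sum_a h_a=0$. If $\ell\le(m-1)/2$, then for all $a_1,\dots,a_\ell\in\mathbb F$ and $\eta_1,\dots,\eta_\ell\ge0$,*
$$\frac1n\sum_{i\in I}\Big|\sum_{t=1}^\ell\eta_th_{a_t}(i)\Big|\ge\frac1{10}\Big(\sum_{t=1}^\ell\eta_t^2\Big)^{1/2}.$$

The second ingredient is a sparse model in which every nearly full sub-epoch nearly spells out a codeword.

**Lemma 2.** *There are absolute constants $C_0,C_1$ such that, for every $m$ as above, there is a three-partite hypergraph with $k=3$, $\Delta=8$ and $w_0\le m^{C_0}$ vertices per part that has unbiased full sub-epochs. It contains distinct* probe *vertices $v_{i,j}$, for $i\in I$ and $1\le j\le N$, with $N\ge1600$ and $nN\ge w_0/C_1$, such that:*

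*(i) The blocks at a probe are four copies of a triple labelled $+1$ and four copies of a triple labelled $-1$. No block contains two probes.*

*(ii) If a matching leaves $U$ vertices uncovered, then for some $a\in\mathbb F$, all but at most $C_1U$ probes $v_{i,j}$ are covered by a block labelled $h_a(i)$.*

The intuition is now simple. Over $\ell$ sub-epochs, the codewords push a typical probe a distance of order $\eta\sqrt\ell$. Unequal work can undo only order $\eta\varepsilon\ell$ of this, which is too little until $\ell\approx\varepsilon^{-2}$. The curvature of the loss does not help until $\ell\approx1/\eta$.

### 4.3 The price of slow-worker agnosticism

Fugue lets the cluster decide which blocks get extra updates. We model this as follows.

**Definition 2: Agnostic runs.** A run is *agnostic* if every $M_t$ is perfect and the amounts of work, which lie in $[0,2]$ and average to 1, are dealt to its blocks by a fresh uniformly random permutation. The permutation is drawn after $M_t$ and the amounts have been fixed. The scheduler may use the outcome in later sub-epochs.

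**Theorem 3.** *For agnostic runs on the same instances, Theorem 2 holds with $H=\min\{\eta^{-1},T,w^\gamma\}$ and no restriction on the dispersion.*

Thus extra updates cannot lower the order of the variance unless they are aimed at particular blocks. Combining the three theorems gives the optimal rate for each fixed cluster.

**Corollary 1.** *Fix speeds in $[1/2,2]$ with mean 1 and dispersion $\varepsilon$, and let $\eta_t=8/(t+128)$. Consider models satisfying Assumption 1 with the constants of Theorem 2, with $k=3$, $\Delta=8$ and $\mathrm{Err}_0\le1$. Suppose $T$ and $w$ exceed an absolute constant and $w^\gamma\ge\min\{\varepsilon^{-2},T\}$. Among schedulers that keep all workers busy, the optimal worst-case error, averaged over $T\le t<2T$, is*
$$\Theta\Big(\min\Big\{\frac1T,\ \frac1{\varepsilon^2T^2}\Big\}\Big).$$
*For agnostic runs with $w^\gamma\ge T$, it is $\Theta(1/T)$.*

In this regime, slowing half the machines of a uniform cluster by a fixed small percentage improves the attainable rate from $1/T$ to $1/T^2$.

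## 5 Discussion

Kumar *et al.* argued that unequal work can lower variance. Our results identify the largest possible gain on sparse models, and show that it requires coordinating the schedule with the speeds. They also show that the move from matrices to three-way models changes what scheduling can achieve: with equal speeds, the optimum goes from order $\eta^2$ to order $\eta$.

The results have limits. The hard instances are worst-case constructions, and the constants inherited from assignment testers are poor. Methods that store past gradients, such as SAGA [6], lie outside the model. Theorem 1 assumes exact block gradients and free assignment of blocks to workers, and does not cover nonconvex losses or projections.

We have not optimized the dependence on $\Delta$ or $L/\mu$. We also leave open the pairwise models that are not bipartite, such as symmetric network factorizations, which fall between Theorem 1(c) and Theorem 2.

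## Appendix

### A The effect of one sub-epoch

Extend each $g_e$ by zeros to the full parameter space, so that $\sum_eg_e=0$. Put $\bar g_t=\sum_ex_{e,t}g_e$. Blocks in a matching are disjoint, so $\|\bar g_t\|\le2G\sqrt w$. Let $\Phi_t$ be the map that applies the realized steps of sub-epoch $t$ to an arbitrary starting point.

**Lemma 3.** *If $\eta_t\le1/(4L)$, then for every $z$,*
$$\|\Phi_t(z)-z+\eta_t\bar g_t\|\le4L\eta_t\big(\|z-\psi^*\|+2\eta_tG\sqrt w\big).\tag{2}$$
*If $M_t$ is perfect and every worker does work at least $1/2$, then $\Phi_t$ is $(1-\mu\eta_t/4)$-Lipschitz.*

*Proof.* Consider one block, with total step $h\le2\eta_t\le1/(2L)$. Let $r$ be the largest distance from $\psi_e^*$ among the points visited. Then $r\le\|z_e-\psi_e^*\|+h(G+Lr)$, so $r\le2(\|z_e-\psi^*_e\|+hG)$. The block's displacement differs from $-hg_e$ by at most $hLr$. Combining the disjoint blocks gives (2).

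A gradient step of size $h'\le1/L$ is $(1-\mu h')$-Lipschitz. The map on one block therefore has Lipschitz constant at most $e^{-\mu h}\le1-\mu h/2$. Under the additional hypothesis, the blocks cover all parameters and $h\ge\eta_t/2$. ∎

### B Proof of Theorem 1

**From gradient sums to error.** Let $Z_0=0$ and $Z_{t+1}=(1-\alpha_t)Z_t+\bar g_t$, where $0\le\alpha_t\le\mu\eta_t$. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Suppose that $R_t$ is nondecreasing and $R_t\ge\|Z_t\|_2+2G\sqrt w$.

We compare $\psi^{(t)}$ with $y_t=\psi^*-\eta_tZ_t$. By definition,
$$y_t-\eta_t\bar g_t-y_{t+1}=-\eta_t\alpha_tZ_t-(\eta_t-\eta_{t+1})Z_{t+1}.$$
Assumption 2 gives $0\le\eta_t-\eta_{t+1}\le\mu\eta_t^2/8$. Together with (2), this yields
$$\|\Phi_t(y_t)-y_{t+1}\|\le6L\eta_t^2\big(\|Z_t\|+2G\sqrt w\big).$$
Hence $d_t=\|\psi^{(t)}-y_t\|_2$ satisfies
$$d_{t+1}\le(1-\mu\eta_t/4)\,d_t+6L\eta_t^2R_t .$$
Since $\eta_{t+1}\ge\eta_t(1-\mu\eta_t/8)$, induction gives
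$$d_t\le e^{-\frac\mu4\sum_{u<t}\eta_u}d_0+48(L/\mu)\eta_tR_t .$$
Also $\|\psi^{(t)}-\psi^*\|_2\le d_t+\eta_tR_t$. In each case $\Lambda_t$ is nondecreasing and at least 1, so it remains to show that $\|Z_t\|_2^2\le CwG^2\Lambda_t$.

**Part (a).** Take $\alpha_t=\mu\eta_t$. Given the past, $\mathbb Ex_{e,t}=1/\Delta$, so $\bar g_t$ has mean zero. Therefore
$$\|Z_{t+1}\|_2^2\le(1-\alpha_t)\|Z_t\|_2^2+4wG^2 .$$
As $\alpha_t$ is nonincreasing, $\|Z_t\|_2^2\le4wG^2/\alpha_t$.

For the other two parts take $\alpha_t=0$. Then $Z_t=\sum_eq_e(t)g_e$. Each parameter lies in $\Delta$ blocks, so
$$\|Z_t\|^2\le\Delta G^2\sum_eq_e(t)^2.\tag{3}$$

**Part (c).** Two blocks in the same matching always have leads within 2 of each other, because the one behind receives at least as much work and at most 2 more. The average lead in a matching lies in $[-1,1]$. Thus $|q_e|\le3$, and (3) applies.

**Part (b).** Fix the past and the speeds. Put
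$$p=1/\Delta,\qquad \Gamma=\sum_e\cosh\theta q_e,\qquad a_e=\sinh\theta q_e,\qquad b_e=a_e-\bar a,$$
where $\bar a$ is the mean of $a_e$ over $E$. We show that $\Gamma$ decreases in expectation when it is large.

*Step 1: the gain from sorting.* Let $X,A$ be nondecreasing functions of one uniformly random index. Write $P(s)=\Pr(X>s)$ and $Q(u)=\Pr(A>u)$. Then
$$\begin{aligned}\mathrm{Cov}(X,A)&=\iint\big(\min\{P,Q\}-PQ\big)\,ds\,du\\&\ge\int P(1-P)\,ds\int Q(1-Q)\,du\ \ge\ \tfrac14\,\mathbb E|X-\mathbb EX|\;\mathbb E|A-\mathbb EA|.\end{aligned}$$
The last inequality uses $2\int P(1-P)=\mathbb E|X-X'|$ for an independent copy $X'$, followed by Jensen's inequality.

For a perfect matching $M$, let $b_M$ be the mean of $b_e$ over $M$. Applying the covariance bound to the speeds and to $-b_e$, the sorted assignment satisfies
$$J(M):=\sum_{e\in M}x_eb_e\le wb_M-\frac\varepsilon4\sum_{e\in M}|b_e-b_M| .$$

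*Step 2: the gain from two draws.* The algorithm's score is $J+w\bar a$, so it keeps the draw with smaller $J$. We have
$$\min\{J(M),J(M')\}\le\tfrac14\big(J(M)+J(M')\big)+\tfrac w2\min\{b_M,b_{M'}\}.$$
Since $\mathbb Eb_M=0$, we have $\mathbb E\min\{b_M,b_{M'}\}=-\frac12\mathbb E|b_M-b_{M'}|\le-\frac12\mathbb E|b_M|$. Using $\varepsilon\le1$,
$$\mathbb EJ(M_t)\le-\frac\varepsilon8\,\mathbb E\sum_{e\in M}|b_e-b_M|-\frac w4\,\mathbb E|b_M|\le-\frac{\varepsilon p}8\sum_{e\in E}|b_e|.\tag{4}$$

*Step 3: removing the centering.* We claim that $\sum|b_e|\ge|E||\bar a|/6$. By symmetry, assume $\bar a>0$. Let $S=\{e:a_e\le\bar a/2\}$. The claim is immediate if $|S|\ge|E|/3$.

Otherwise let $z=\operatorname{arcsinh}(\bar a/2)$. The leads sum to zero, so the negative parts of $\theta q_e$ over $S$ sum to at least $2|E|z/3$. By convexity of $\sinh$ on $[0,\infty)$,
$$\sum_e|b_e|\ge|S|\sinh\frac{2|E|z}{3|S|}\ge\frac{2|E|}3\sinh z=\frac{|E|\bar a}3 .$$
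This proves the claim. Consequently,
$$7\sum_e|b_e|\ge\sum_e|a_e|\ge\Gamma-|E|.\tag{5}$$

*Step 4: the potential.* The lead of $e$ changes by $\xi_e=x_e-p$. These increments satisfy $|\xi_e|\le2$ and $\sum_e\xi_ea_e=J(M_t)$. Block $e$ lies in one of the two draws with probability at most $2p$, so $\mathbb E\xi_e^2\le9p$.

Taylor's theorem, with $e^{2\theta}\le2$, and then (4) and (5) give
$$\mathbb E\Gamma_{t+1}-\Gamma\le\theta\,\mathbb EJ(M_t)+9p\theta^2\Gamma\le\frac{\theta p\varepsilon}{112}\big(2|E|-\Gamma\big).$$
Since $\Gamma_0=|E|$, it follows that $\mathbb E\Gamma_t\le2|E|$ for all $t$. Hence $\mathbb E\sum_eq_e^2\le2\Delta w/\theta^2$, and (3) finishes the proof. ∎

### C Proof of Lemma 1

Because $\nu$ is odd, $\mathrm{Tr}\,1=1$. So for every $x\in\mathbb F$,
$$\mathrm{Tr}\big((x+1)^3+x^3\big)=\mathrm{Tr}(x^2+x+1)=1 .$$
Replacing $a$ by $a+1/\beta$ therefore negates $h_a(\alpha,\beta)$, which proves $\sum_ah_a=0$.

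Let $a\ne a'$. The average of $h_ah_{a'}$ over $\alpha$ vanishes unless $\beta(a+a')=1$, and in that case it equals $-1$. Thus $h_ah_{a'}$ has mean $-1/(m-1)$ over $I$.

Put $A_a=\sum_{t:a_t=a}\eta_t$, $X=\sum_aA_ah_a$ and $\sigma^2=\sum_aA_a^2$. Then $\sigma^2\ge\sum_t\eta_t^2$. At most $\ell$ of the $A_a$ are nonzero, so $(\sum_a A_a)^2\le\ell\sigma^2$ and
$$\mathbb E_IX^2\ge\sigma^2-\frac{\ell\sigma^2}{m-1}\ge\frac{\sigma^2}2 .$$

Cubing is a bijection of $\mathbb F$. Hence $(\alpha,\beta)\mapsto(\alpha\beta,\beta^3)$ embeds $I$ in $\mathbb F^2$, with density at least $1/4$. Extend $h_a$ to $(u,v)\in\mathbb F^2$ as $(-1)^{\mathrm{Tr}(ua+va^3)}$.

Over $\mathbb F^2$, a product $h_{b_1}h_{b_2}h_{b_3}h_{b_4}$ has mean zero unless $\sum b_j=\sum b_j^3=0$. These equations imply $(b_1+b_2)(b_1+b_3)(b_2+b_3)=0$, so the four elements are equal in pairs. The mean of $X^4$ is thus at most $3\sigma^4$ over $\mathbb F^2$, and at most $12\sigma^4$ over $I$. By Hölder's inequality,
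$$\mathbb E_I|X|\ge\frac{(\mathbb E_IX^2)^{3/2}}{(\mathbb E_IX^4)^{1/2}}\ge\frac\sigma{\sqrt{96}}.\qquad∎$$

### D Proof of Lemma 2

We use two published results.

**Assignment testers** ([7, Section 9], with symbols written in binary; see also [2, 8]). There is an absolute constant $\gamma_0>0$ with the following property. A Boolean circuit of size $S$, counting inputs, can be converted to a list of $S^{O(1)}$ constraints, each on $O(1)$ input or auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. An assignment whose input has relative Hamming distance $\delta$ from the set of accepted inputs violates at least a fraction $\gamma_0\delta$ of them.

**Expanders** (see [11]). There is an absolute constant $D\ge2$ such that, for every $o\ge1$, there are permutations $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_D$ of $\{1,\dots,o\}$ satisfying
$$\sum_l|\{j\in S:\sigma_l(j)\notin S\}|\ge|S|\qquad\text{whenever }|S|\le o/2 .$$

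**Step 1: equations.** Identify a bit $b$ with the sign $(-1)^b$. Apply the tester to a circuit of size $O(mn)$ that accepts exactly the codewords. Compute each constraint by a bounded circuit on its own fresh bits, and require output 1. This replaces the constraint by $O(1)$ nonconstant multilinear equations over $\mathbb F_2$, each of degree at most two and with $O(1)$ terms. Repeat the whole list until it has $Q\ge1600n$ equations.

Then $Q\le m^{O(1)}$, and every codeword extends to a solution. An assignment violating $B$ equations has input within $O(Bn/Q)$ bits of a codeword. Put $N=\lceil Q/n\rceil$.

**Step 2: masking.** This step makes all local probabilities multiples of $1/8$, which is what will keep $\Delta$ bounded. A *gate* is a constraint on three distinct bits.

Replace each bit $z$ by two shares, $z=z'+z''$. Each equation expands to $m_1+\dots+m_r=b$ with $2\le r=O(1)$. Here each $m_j$ is a share, or a product of shares of two different bits. Represent each product by a fresh bit and an AND gate. Then introduce fresh bits $o_1,\dots,o_r$ and the gates
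$$o_j+m_j+o_{j+1}=b\cdot\mathbf 1\{j=1\}\qquad(j\bmod r).$$
Summing these gates recovers the equation. Finally, for each input bit $z_i$, add $N$ fresh *probe bits* with gates $y_{i,j}=z_i'+z_i''$. There are $\Theta(Q)$ gates in all.

Define a random solution as follows. Pick a uniform codeword and a fixed extension of it. Pick every $z'$, and the bit $o_1$ of every equation, independently and uniformly. The remaining bits are then determined. In this solution:

- The inputs of an AND gate are independent and uniform.
- In a gate of a cycle, $o_j$ is uniform and independent of $m_j$, which equals 1 with probability $1/2$ or $1/4$.
- In a probe gate, $y_{i,j}=z_i$ is uniform by Lemma 1 and independent of $z'_i$.

Every assignment to a single gate therefore has probability a multiple of $1/8$.

**Step 3: bounding occurrences.** Replace a bit $z$ that occurs in $o$ gates by $3o$ *nodes* $(z,\tau,j)$, with *type* $\tau\in\{1,2,3\}$ and $1\le j\le o$. If the $j$-th occurrence of $z$ is in position $\tau$ of its gate, use node $(z,\tau,j)$ there. For all $l$ and $j$, add an equality gate, indexed $(l,j)$, on the nodes
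$$(z,1,j),\qquad(z,2,j),\qquad(z,3,\sigma_l(j)).$$
Now each gate has one node of each type, and each node lies in $D$ or $D+1$ gates. Extend the random solution by copying. Its gate probabilities remain multiples of $1/8$.

**Step 4: the hypergraph.** Consider a node of type $\tau$ that lies in $d$ gates, numbered $0,\dots,d-1$. Create ring vertices $r_0,\dots,r_{2d-1}$, placed alternately in the two parts other than $\tau$. Create tips $r'_0,\dots,r'_{2d-1}$ in part $\tau$. Add the ring triples
$$R_j=\{r_j,r_{j+1},r'_j\}\qquad(j\bmod 2d).$$
For each gate and each assignment satisfying it, add a triple consisting of one tip from each of its three nodes. A node that numbers this gate $l$ and takes value $b$ contributes $r'_{2l+b}$.

A solution gives a perfect matching: a node of value $b$ uses the $R_j$ with $j\not\equiv b\pmod2$, and its remaining tips are covered by gate triples. In particular, the three parts have a common size $w_0=\Theta(Q)$.

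Under the random solution, each triple is used with probability $d'/8$ for some integer $d'$. Include $d'$ copies of that triple as blocks, and choose a uniform copy whenever it is used. Every block now has probability $1/8$. Every vertex is covered exactly once, so it has degree 8.

Let $v_{i,j}$ be the vertex $r_1$ of node $(y_{i,j},1,1)$. Label $R_1$ by $+1$ and $R_0$ by $-1$. Each has four copies, because $y_{i,j}$ is uniform. This proves (i), and $nN\ge Q$ gives the bound on the number of probes.

**Step 5: decoding a matching.** Suppose $U$ vertices are uncovered. Call a node *intact* if all its ring vertices and tips are covered. At most $U$ nodes are not intact. An intact node uses alternate ring triples, which defines its value. Give the other nodes arbitrary values.

A gate whose three nodes are intact is satisfied. Indeed, the tip that the first node's ring leaves free for this gate must be covered by a triple of this gate. The other two tips of that triple must also have been left free by their rings. Hence at most $(D+1)U$ gates are violated.

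Give each bit $z$ of Step 2 the majority value of its type-1 nodes, and let $S$ index the minority. If $j\in S$ and $\sigma_l(j)\notin S$, then equality gate $(l,j)$ or $(1,\sigma_l(j))$ is violated. By expansion, $|S|$ is at most $D+1$ times the number of violated equality gates of $z$. Nodes $(z,2,j)$ and $(z,3,j)$ agree with $(z,1,j)$ unless gate $(1,j)$ is violated. In total, $O(U)$ nodes disagree with their bit.

Each node lies in at most one gate of Step 2, so the majority assignment violates $O(U)$ of those gates. The values $z'+z''$ then violate $O(U)$ equations of Step 1. Their input part therefore differs from some codeword $h_a$ in $O(Un/Q)$ positions, which account for $O(UnN/Q)=O(U)$ probes.

Every other probe $v_{i,j}$ is covered with label $h_a(i)$, unless its node is not intact or the majority assignment violates its probe gate. There are $O(U)$ such exceptions. This proves (ii). ∎

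### E Proofs of Theorems 2 and 3 and Corollary 1

**The instance.** Put $\gamma=1/C_0$. Taking $H_0$ large, we may assume $w$ is large, since otherwise the claims are vacuous. Let $m$ be the largest odd power of two with $m\le w^\gamma$, so that $m>w^\gamma/4$.

Take $\lfloor w/w_0\rfloor$ disjoint copies of the hypergraph of Lemma 2. Pad to $w$ vertices per part with isolated triples, each repeated eight times. There are at least $cw$ probes. They fall into *groups* of size $N$, one for each copy and each $i\in I$.

Fix a perfect matching $M^\circ$. If block $e$ is one of $d_e$ copies of a triple used by $M^\circ$, set $Y_e=1-8/d_e$. Otherwise set $Y_e=1$. The $Y_e$ sum to zero at every vertex, so $\psi^*=0$. Moreover $g_e=-Y_e(1,1,1)$ has norm at most $7\sqrt3<13$, and the Hessian of (1) has eigenvalues $1,1,4$. Assumption 1 therefore holds. At a probe $v$, we have $Y_e=\omega_v\cdot\mathrm{label}(e)$ for a fixed sign $\omega_v$.

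**Windows.** Let $\ell=\lfloor c_0H\rfloor$, where $c_0\le1/16$ is a small absolute constant, and take $H_0\ge2/c_0$. Then $\ell\ge c_0H/2\ge1$ and $\ell\le\min\{T/2,(m-1)/2\}$. Also $\eta_t\le1/16$ for $T\le t<2T$, so (2) applies.

For a probe $v$, put $y_{v,t}=\sum_{e\ni v}x_{e,t}\,\mathrm{label}(e)$. For a window $W=\{t_0,\dots,t_0+\ell-1\}$, define
$$D_W=\sum_{\text{groups }P}\Big|\sum_{v\in P}\sum_{t\in W}\eta_ty_{v,t}\Big| .$$
Let $\rho_t=\|\psi^{(t)}\|/\sqrt w$. By (2), sub-epoch $t$ moves probe $v$ by $\eta_t\omega_vy_{v,t}$ plus a remainder. By Cauchy–Schwarz, the absolute remainders sum to at most $Cw\eta(\rho_t+\eta)$. Telescoping over the window gives, on every sample path,
$$D_W/w\le C\Big(\rho_{t_0}+\rho_{t_0+\ell}+\eta\sum_{t\in W}\rho_t+\eta^2\ell\Big).$$

Take expectations and average over $T\le t_0<2T-\ell$. There are at least $T/2$ such windows, and each $t$ lies in at most $\ell$ of them. Write $\bar D$ for the average of $\mathbb ED_W/w$, and $\bar\rho=\frac1T\sum_{t=T}^{2T-1}\mathbb E\rho_t$. Since $\eta\ell\le c_0$,
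$$\bar D\le C(\bar\rho+c_0\eta),\tag{6}$$
with $C$ independent of $c_0$.

It now suffices to prove $\bar D\ge c\eta\sqrt\ell$ for all small $c_0$, with $c$ independent of $c_0$. Indeed, (6) then gives $\bar\rho\ge c\eta\sqrt\ell$, and the averaged error is at least $\bar\rho^2$ by Jensen's inequality.

**Proof of Theorem 2.** Each worker without a block contributes 1 to $w\varepsilon_t$, so $M_t$ leaves at most $3w\varepsilon_t$ vertices uncovered. Apply Lemma 2(ii) in each copy to obtain a codeword $h_{a_t}$ for that copy.

At a probe covered with the correct label, $|y_{v,t}-h_{a_t}(i)|=|x_{e,t}-1|$, where $e$ is the covering block. At any other probe the difference is at most 3. Distinct probes have distinct blocks, so these differences sum to at most $Cw\varepsilon_t$. Lemma 1, applied in each copy, gives
$$D_W/w\ge c\eta\sqrt\ell-C\eta\sum_{t\in W}\varepsilon_t .$$
Hence $\bar D\ge c\eta\sqrt\ell-C\eta\varepsilon\ell$. Since $\varepsilon\sqrt\ell\le\sqrt{c_0}$, the second term is at most half the first when $c_0$ is small. ∎

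**Proof of Theorem 3.** Each $M_t$ is perfect, so Lemma 2(ii) applies with $U=0$. For a group $P$ with index $i$,
$$\sum_{v\in P}y_{v,t}=h_{a_t}(i)\,(N+\zeta_{P,t}).$$
Given the past, $M_t$ and the amounts of work, $\zeta_{P,t}$ is a sum of $N$ draws without replacement from the numbers $s_{j,t}-1$. These have mean zero and absolute value at most 1. So $\zeta_{P,t}$ has conditional mean zero and conditional variance at most $N$. By orthogonality of martingale differences,
$$\mathbb E\Big|\sum_{t\in W}\eta_th_{a_t}(i)\zeta_{P,t}\Big|\le2\eta\sqrt{N\ell}\le\frac{N\eta\sqrt\ell}{20},$$
where we used $N\ge1600$. By Lemma 1, the main terms contribute at least $N\eta\sqrt\ell/10$ per group on average. Thus $\bar D\ge c\eta\sqrt\ell$. ∎

**Proof of Corollary 1.** The step sizes satisfy Assumption 2, and the initial term in Theorem 1 is $O(T^{-4})$. The better of parts (a) and (b) gives the first upper bound. Part (a) describes an agnostic run, and gives the second.

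For the lower bounds, take $\eta=\eta_{2T}=\Theta(1/T)$ in Theorems 2 and 3. The only case not covered is $\varepsilon^{-2}<H_0$, where we need the bound $\Omega(\eta^2)$. Here use windows of length one. All probes in a group receive the same label and work at least $1/2$, so $\bar D\ge c\eta$. For large $T$, inequality (6) still holds and gives $\bar\rho\ge c\eta$. ∎
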